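\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\C}{{\mathbb C}}
\newcommand{\D}{{\mathbb D}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\R}{{\mathcal R}}
\newcommand{\ii}{{\rm i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Sharp Thresholds for the Pseudospectral Abscissa near a Simple Eigenvalue via Univalent Function Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Perturbation formulas and fixed-point iterations for the $\epsilon$-pseudospectral abscissa are expected to be reliable when $\epsilon$ is small. We determine how small, with constants independent of the problem and its size. Let $\mu$ be a simple eigenvalue, with condition number $\kappa$, of a matrix or a holomorphic matrix-valued function under complex perturbations. Let $\omega$ be the level at which its pseudospectral component first reaches another eigenvalue or the boundary of the domain, and suppose $\rho=\epsilon/\omega<1$. The component lies between the discs about $\mu$ of radii $\kappa\epsilon/(1+\rho)^2$ and $\kappa\epsilon/(1-\rho)^2$, and it is strictly convex if $\rho\le 2-\sqrt3$. If $\rho<(\sqrt7-2)/3$, the iterations of Ahmed--Mengi and Guglielmi--Overton, run on the eigenvalue in this component, converge linearly to its rightmost point from every start. Both radii and both thresholds are best possible, even for matrices. For a matrix, we also determine $\omega$ within a factor $39$ from $\kappa$ and the norms of about $\log_2\kappa$ powers of the reduced resolvent.
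\end{abstract}

\section{Introduction}
For $A\in\C^{n\times n}$ and $\epsilon>0$, the $\epsilon$-pseudospectrum and the $\epsilon$-pseudospectral abscissa are
\[
\Lambda_\epsilon(A):=\bigcup_{\|\Delta\|\le\epsilon}\Lambda(A+\Delta),
\qquad
\alpha_\epsilon(A):=\max\{\re z \mid z\in\Lambda_\epsilon(A)\}.
\]
Here $\Lambda(\cdot)$ is the spectrum, $\Delta$ is complex, and $\|\cdot\|$ is the 2-norm. The sign of $\alpha_\epsilon(A)$ decides whether $x'=Ax$ is stable under all perturbations of size $\epsilon$. For small matrices, the criss-cross algorithm \cite{BLO03} computes $\alpha_\epsilon(A)$ reliably. Large matrices and nonlinear eigenvalue problems are usually treated by local methods \cite{GO11,MG12,KV14}; see \cite{NP26} for a recent survey.

Ahmed and Mengi \cite{AM25} base both the initialization and the iteration on eigenvalue perturbation theory. They show that a simple eigenvalue $\mu$ with condition number $\kappa$ can be moved as far right as $\re\mu+\kappa\epsilon+{\mathcal O}(\epsilon^2)$, and they start a new fixed-point iteration at the eigenvalue for which this estimate is largest. In their experiments this nearly always finds the globally rightmost point. They analyze the fixed points, but do not prove convergence or bound the constant in the error term. Related results are also local or asymptotic. Guglielmi and Overton \cite{GO11} prove local linear convergence of their iteration for small $\epsilon$. Burke, Lewis and Overton \cite{BLO07} prove that sufficiently small pseudospectra of nonderogatory matrices have convex components.

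We show that one ratio governs the error, the convexity and the convergence. Let $\omega$ be the level at which the component of $\mu$ stops being isolated (Definition~\ref{def:adm}), and suppose $\rho:=\epsilon/\omega<1$. Our main results hold for matrices and for holomorphic eigenvalue problems.
\begin{enumerate}
\item The largest real part $\R(\epsilon;\mu)$ on the component of $\mu$ satisfies
\[
\frac{\kappa\epsilon}{(1+\rho)^2}\;\le\;\R(\epsilon;\mu)-\re\mu\;\le\;\frac{\kappa\epsilon}{(1-\rho)^2}.
\]
We also obtain sharp bounds on the remainder of first-order perturbation theory, and on the change of the condition number, under perturbations of any rank (Theorem~\ref{thm:first}).
\item The component is strictly convex if $\rho\le2-\sqrt3\approx0.268$ (Theorem~\ref{thm:convex}).
\item If $\rho<\rho_*:=(\sqrt7-2)/3\approx0.215$, the iterations of \cite{AM25} and \cite{GO11}, run on the eigenvalue in the component, converge to its rightmost point from every start. The convergence is linear, with a factor depending only on $\rho$ (Theorems~\ref{thm:AM} and~\ref{thm:GO}).
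\end{enumerate}
Neither threshold can be increased, even for real matrices $A$ (Theorem~\ref{thm:sharp}). Any lower bound may be used in place of $\omega$, and for matrices Theorem~\ref{thm:omega} gives one that is accurate within an absolute factor. Theorem~\ref{thm:global} then gives explicit conditions under which the method of \cite{AM25} finds the globally rightmost point.

The proofs use univalent function theory, and for $1\times1$ problems with constant perturbations items 1 and 2 are classical theorems of that theory \cite{Dur83}. Smale \cite{Sma81} applied it to inverse branches of polynomials. Colbrook \cite{Col26} has recently used univalent eigenvalue branches of a rank-one pencil in a comparison of spectral projector norms with eigenvalue gaps. The difficulty here is that an eigenvalue need not be univalent along a perturbation of higher rank, and that a component is a union of many univalent images, to which convexity does not pass automatically. We overcome both with a matrix form of Bieberbach's inequality (Theorem~\ref{thm:bieb}).

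Differential inequalities for condition numbers, which we use for item 1, appear in the work of Demmel \cite{Dem87} and Kloeckner \cite{Klo17}. The explicit bounds in \cite{Klo17} hold up to a radius of order $1/(\kappa\|S\|)$, where $S$ is the reduced resolvent. That radius can be smaller than $\omega$ by an arbitrarily large factor (Example~\ref{ex:two}).

Section~\ref{sec:first} treats the first-order approximation, Section~\ref{sec:convex} convexity, and Section~\ref{sec:iter} the iterations. Section~\ref{sec:matrix} specializes to matrices, and Section~\ref{sec:global} concerns initialization. Two proofs are given in the appendices.

\section{First-order approximation for a nonlinear eigenvalue problem}\label{sec:first}
Let ${\mathcal D}\subseteq\C$ be open and connected. Let $T:{\mathcal D}\to\C^{n\times n}$ and $E:{\mathcal D}\to\C^{d\times n}$ be holomorphic, with $\det T\not\equiv0$ and $E(z)$ of full column rank for all $z$. For $\Delta\in\C^{n\times d}$ put
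\[
T_\Delta(z):=T(z)-\Delta E(z),\qquad G_\Delta(z):=E(z)T_\Delta(z)^{-1},\qquad G:=G_0 .
\]
The set $\Lambda_\epsilon$ consists of the eigenvalues of all $T_\Delta$ with $\|\Delta\|\le\epsilon$. A matrix corresponds to $T(z)=zI-A$ and $E=I$. The weighted perturbations $\sum_j w_jt_j(z)\Delta T_j$ of $T(z)=\sum_jt_j(z)T_j$ in \cite{AM25} are obtained by stacking the blocks $w_jt_j(z)I$ into $E(z)$ and taking $\Delta=-[\,\Delta T_1\ \Delta T_2\ \cdots]$.

The backward error $s(z):=1/\|G(z)\|$, set to zero at eigenvalues of $T$, is continuous. If $z$ is not an eigenvalue, take unit singular vectors with $G(z)v=\|G(z)\|u$ and put
\begin{equation}\label{eq:Dz}
H_z:=vu^*,\qquad \Delta_z:=s(z)H_z .
\end{equation}
Since $\det T_\Delta=\det T\,\det(I-\Delta G)$, the matrix $\Delta_z$ is a smallest perturbation that makes $z$ an eigenvalue. Hence $\Lambda_\epsilon=\{s\le\epsilon\}$.

\subsection{The coalescence level}
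Throughout, $\mu$ is a simple eigenvalue of $T$, that is, a simple zero of $\det T$. We set $\Delta_\mu:=0$.

\begin{definition}\label{def:adm}
Let $\Omega_\epsilon$ be the connected component of $\{s<\epsilon\}$ containing $\mu$. A number $\omega\in(0,\infty)$ is \emph{admissible} if, for every $\epsilon<\omega$, the set $\Omega_\epsilon$ is relatively compact in ${\mathcal D}$ and contains no eigenvalue of $T$ other than $\mu$. The \emph{coalescence level} $\omega(\mu)$ is the supremum of the admissible numbers.
\end{definition}

All small numbers are admissible, and so is $\omega(\mu)$ if it is finite. For a matrix with simple eigenvalues, $\min_\mu\omega(\mu)$ is the distance to the nearest matrix with a multiple eigenvalue, known as the Wilkinson distance \cite{AB05}.

We fix an admissible $\omega$ and $0<\epsilon<\omega$, and write
\[
\rho:=\epsilon/\omega,\qquad \Omega:=\Omega_\omega,\qquad
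\K_\epsilon:=\{z\in\Omega\mid s(z)\le\epsilon\},\qquad
\R(\epsilon;\mu):=\max_{z\in\K_\epsilon}\re z .
\]

\begin{lemma}\label{lem:basic}
If $\|\Delta\|<\omega$, then $T_\Delta$ has exactly one eigenvalue $\lambda(\Delta)$ in $\Omega$. It is simple and holomorphic in $\Delta$. Moreover:
\begin{enumerate}
\item[(i)] $\K_\epsilon=\{\lambda(\Delta)\mid\|\Delta\|\le\epsilon\}$, and this compact set is the component of $\Lambda_\epsilon$ containing $\mu$.
\item[(ii)] For $z\in\Omega\setminus\{\mu\}$, all singular values of $G(z)$ except the largest are at most $1/\omega$.
\item[(iii)] If $H$ has rank one, then $t\mapsto\lambda(\Delta+tH)$ is constant or injective on $\{t\in\C\mid\|\Delta+tH\|<\omega\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\|\Delta\|<\epsilon'<\omega$. On $\partial\Omega_{\epsilon'}$ we have $s=\epsilon'$, so $\det T_{t\Delta}$ has no zero there for $0\le t\le1$. Its number of zeros in $\Omega_{\epsilon'}$ is therefore independent of $t$, and equals one. The sets $\Omega_{\epsilon'}$ exhaust $\Omega$, and the implicit function theorem gives holomorphy.

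The equality in (i) follows from $\lambda(\Delta_z)=z$. It shows that $\K_\epsilon$ is compact and connected, and $\K_\epsilon=\Lambda_\epsilon\cap\Omega$ is open in $\Lambda_\epsilon$. If (ii) failed, the two leading singular triplets of $G(z)$ would give $\Delta=\sigma_1^{-1}v_1u_1^*+\sigma_2^{-1}v_2u_2^*$ with $\|\Delta\|<\omega$ and $\dim\ker T_\Delta(z)\ge2$, contradicting simplicity. For (iii), note that $\det T_{\Delta+tH}(z)$ is affine in $t$. If it vanishes at the same $z\in\Omega$ for two values of $t$, it does so for all $t$.
\end{proof}

Define $P_\Delta$ and $S_\Delta$ by the Laurent expansion
\[
G_\Delta(z)=\frac{P_\Delta}{z-\lambda(\Delta)}+S_\Delta+{\mathcal O}(z-\lambda(\Delta)).
\]
The residue $P_\Delta$ has rank one. We write $P:=P_0$, $S:=S_0$ and $\kappa:=\|P\|$. With unit right and left eigenvectors $x,y$ we have $\kappa=\|E(\mu)x\|/|y^*T'(\mu)x|$, which is the first-order coefficient in \cite{AM25}. For a matrix, $P$ is the spectral projector and $S$ is the reduced resolvent. Differentiating $\det T_{\Delta+tH}=0$, and taking residues in $\frac{d}{dt}G_{\Delta+tH}=G_{\Delta+tH}HG_{\Delta+tH}$, we obtain at $t=0$
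\begin{equation}\label{eq:der}
\begin{gathered}
\tfrac{d}{dt}\lambda(\Delta+tH)=\tr(HP_\Delta),\qquad
\tfrac{d}{dt}P_{\Delta+tH}=P_\Delta HS_\Delta+S_\Delta HP_\Delta,\\
\tfrac{d^2}{dt^2}\lambda(\Delta+tH)=2\tr(HP_\Delta HS_\Delta).
\end{gathered}
\end{equation}

Replacing $E$ by $\omega E$ and $\Delta$ by $\Delta/\omega$ turns $(\omega,\epsilon,\kappa)$ into $(1,\rho,\kappa\omega)$. \emph{In the remaining proofs of Sections~\ref{sec:first}--\ref{sec:iter} we therefore take $\omega=1$ and $\epsilon=\rho$.}

\subsection{A matrix form of Bieberbach's inequality}
Let $\D$ be the open unit disc and $k(t):=t/(1-t)^2$ the Koebe function. We use three classical facts \cite{Dur83}. If $F$ is univalent (holomorphic and injective) on $\D$ with $F(0)=0$ and $F'(0)=1$, then for $t\in\D$
\begin{gather}
|F''(0)|\le4\quad\text{(Bieberbach)},\qquad
|F(t)|\ge\frac{|t|}{(1+|t|)^2}\quad\text{(Koebe)},\label{eq:koebe}\\
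\Big|\log\frac{F(t)}{t}+\log(1-|t|^2)\Big|\le\log\frac{1+|t|}{1-|t|}\quad\text{(Grunsky)},\label{eq:grunsky}
\end{gather}
where the logarithm of $F(t)/t$ is the branch vanishing at $0$.

\begin{theorem}\label{thm:bieb}
Let $\omega=1$ and $r:=\|\Delta\|<1$. With $D_1:=(I-\Delta\Delta^*)^{1/2}$ and $D_2:=(I-\Delta^*\Delta)^{1/2}$, we have
\[
\|D_2S_\Delta D_1-\Delta^*\|\le2,\qquad\text{and hence}\qquad\|S_\Delta\|\le\frac{2+r}{1-r^2}.
\]
\end{theorem}
\begin{proof}
The M\"obius map $M(X):=\Delta+D_1X(I+\Delta^*X)^{-1}D_2$ preserves the open unit ball \cite{Har74}, as is seen from
\[
I-M(X)^*M(X)=D_2(I+X^*\Delta)^{-1}(I-X^*X)(I+\Delta^*X)^{-1}D_2 .
\]
For unit vectors $u,v$, set $a:=u^*D_2P_\Delta D_1v$, $b:=u^*D_2S_\Delta D_1v$ and $c:=u^*\Delta^*v$. Then
\[
M(\tau vu^*)=\Delta+\frac{\tau}{1+c\tau}\,D_1vu^*D_2,\qquad\tau\in\D .
\]
If $a\ne0$, Lemma~\ref{lem:basic}(iii) shows that $\tau\mapsto\lambda(M(\tau vu^*))$ is univalent. By (\ref{eq:der}) its expansion is $\lambda(\Delta)+a\tau+a(b-c)\tau^2+\cdots$, so Bieberbach's inequality gives $|b-c|\le2$. The pairs $(u,v)$ with $a\neq0$ are dense, which proves the first bound. The second follows from $\|D_1^{-1}\|=\|D_2^{-1}\|=(1-r^2)^{-1/2}$.
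\end{proof}

\subsection{The error of the first-order formula}
Let $\overline B_r(\mu)$ denote the closed disc of radius $r$ about $\mu$.

\begin{theorem}\label{thm:first}
Let $\mu$ be simple, $\omega$ admissible and $\rho=\epsilon/\omega<1$. For every $\Delta$ with $\|\Delta\|\le\epsilon$,
\begin{gather}
\frac{1-\rho}{(1+\rho)^3}\le\frac{\|P_\Delta\|}{\kappa}\le\frac{1+\rho}{(1-\rho)^3},\label{eq:dist}\\
|\lambda(\Delta)-\mu-\tr(\Delta P)|\le\kappa\epsilon\Big(\frac1{(1-\rho)^2}-1\Big).\label{eq:rem}
\end{gather}
Furthermore,
\begin{equation}\label{eq:discs}
\overline B_{\kappa\epsilon/(1+\rho)^2}(\mu)\;\subseteq\;\K_\epsilon\;\subseteq\;\overline B_{\kappa\epsilon/(1-\rho)^2}(\mu),
\end{equation}
so $\R(\epsilon;\mu)-\re\mu$ lies between these two radii.
\end{theorem}
\begin{proof}
Follow the ray $tH$ with $\|H\|=1$ and $0\le t\le\rho$, and write $P_t,S_t$ for $P_{tH},S_{tH}$. Let $P_t=\|P_t\|uv^*$ with unit vectors $u,v$. By (\ref{eq:der}),
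\[
\tfrac{d}{dt}\log\|P_t\|=\re(v^*HS_tv)+\re(u^*S_tHu).
\]
By Theorem~\ref{thm:bieb}, each term is at most $(2+t)/(1-t^2)$.

For a lower bound, write $S_t=D_2^{-1}(Y+tH^*)D_1^{-1}$ with $\|Y\|\le2$, and put
\[
X:=v^*HH^*D_1^{-2}v=\|D_2^{-1}H^*v\|^2\in[0,(1-t^2)^{-1}].
\]
Since $\|D_1^{-1}v\|^2=1+t^2X$, we get $\re(v^*HS_tv)\ge tX-2\sqrt{X(1+t^2X)}$. The right side decreases in $X$, so it is at least $(t-2)/(1-t^2)$. The other term is treated symmetrically. Thus
\[
\frac{2t-4}{1-t^2}\le\frac{d}{dt}\log\|P_t\|\le\frac{2t+4}{1-t^2}=\frac{k''(t)}{k'(t)} .
\]
Integration gives $\kappa k'(-t)\le\|P_t\|\le\kappa k'(t)$, which proves (\ref{eq:dist}).

As $P_t$ has rank one, (\ref{eq:der}) gives $|\frac{d^2}{dt^2}\lambda(tH)|\le2\|P_t\|\|S_t\|\le\kappa k''(t)$. Integrating twice bounds the remainder by $\kappa(k(\rho)-\rho)$. This is (\ref{eq:rem}), and it implies the outer inclusion in (\ref{eq:discs}). Finally, let $H_\mu:=P^*/\kappa$. The function $t\mapsto\lambda(tH_\mu)$ is univalent on $\D$ with derivative $\kappa$ at $0$, so Koebe's bound gives the inner inclusion.
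\end{proof}

\begin{example}\label{ex:koebe}
Let ${\mathcal D}=k(\D)=\C\setminus(-\infty,-1/4]$, $n=d=1$, $E=1$ and $T=\phi:=k^{-1}$. Then $\mu=0$, $\kappa=\omega(\mu)=1$ and $\lambda(\Delta)=k(\Delta)$. Each bound in (\ref{eq:dist})--(\ref{eq:discs}) is attained at $\Delta=\epsilon$ or at $\Delta=-\epsilon$.
\end{example}

The same two numbers $\kappa$ and $\omega$ control every order of the perturbation series.

\begin{corollary}\label{cor:series}
If $\|H\|=1$ and $\lambda(tH)=\mu+\sum_{j\ge1}\lambda_jt^j$, then $|\lambda_j|\le e\,j\,\kappa\,\omega^{1-j}$ for all $j$.
\end{corollary}
\begin{proof}
We adapt Littlewood's argument for univalent functions \cite{Dur83}. Take $\mu=0$, and assume that $h(t):=\lambda(tH)$ is not constant. For $r<1$, let $N_r(z)$ be the sum of $\log^+(r/|t|)$ over the roots of $h(t)=z$. For $z\in\Omega\setminus\{0\}$ these roots are reciprocals of eigenvalues of $HG(z)$. Weyl's inequalities between eigenvalues and singular values, Lemma~\ref{lem:basic}(ii) and (\ref{eq:discs}) give
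\[
N_r(z)\le\log^+\frac{r}{s(z)}\le\log^+\frac{r}{k^{-1}(|z|/\kappa)} .
\]
The Laplacian of $|z|$ is $1/|z|$, so Green's formula and a change of variables yield
\[
\frac1{2\pi}\int_0^{2\pi}|h(re^{\ii\theta})|\,d\theta=\frac1{2\pi}\int_\Omega\frac{N_r(z)}{|z|}\,dA(z)
\le\kappa\int_0^rk'(t)\log\frac rt\,dt=\frac{\kappa r}{1-r}.
\]
For $j\ge2$, apply Cauchy's formula with $r=1-1/j$. The case $j=1$ follows from (\ref{eq:der}).
\end{proof}

In Example~\ref{ex:koebe} we have $\lambda_j=j$, so the bound is sharp up to the factor $e$.

\section{Convexity of the pseudospectral component}\label{sec:convex}
By Lemma~\ref{lem:basic}(ii), the largest singular value of $G$ is simple on $\Omega\setminus\{\mu\}$. Hence $s$ and $H_z$ are real-analytic there. For $z\in\Omega$ define
\[
f_z(t):=\lambda(tH_z),\qquad|t|<\omega,
\]
with $H_\mu=P^*/\kappa$ as before. This function is univalent, and $f_z(s(z))=z$. It describes the effect of one rank-one direction. The other directions make the level curve of $s$ through $z$ less curved than the image under $f_z$ of the circle $|t|=s(z)$. The next lemma shows that this loss occurs only when $f_z$ has enough slack in Bieberbach's inequality to absorb it.

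\begin{lemma}\label{lem:curv}
Let $\omega=1$, $z\in\Omega\setminus\{\mu\}$, $r=s(z)$ and $f=f_z$. Then $P_{\Delta_z}=f'(r)H_z^*$, and $\nabla s(z)$ has the direction of $f'(r)$ and length $1/|f'(r)|$. Write the signed curvature of $\partial\K_r$ at $z$, positive for a disc, as $\chi(z)/(r|f'(r)|)$. Then
\[
\chi(z)\le1+\re\frac{rf''(r)}{f'(r)}\le\frac{1+4r+r^2}{1-r^2},
\qquad\text{and}\qquad
\chi(z)\ge\frac{1-4r+r^2}{1-r^2}\quad\text{if }r\le\tfrac27 .
\]
\end{lemma}
\begin{proof}
Choose orthonormal bases in which $H_z=e_1e_1^*$. Since $\det(I-tH_zG(f(t)))=0$ for $t\neq0$,
\[
G(f(t))=\begin{bmatrix}1/t&b(t)\\c(t)&N(t)\end{bmatrix},\qquad b(r)=0,\quad c(r)=0 .
\]
The matrix $N:=N(r)$ has $\|N\|\le1$ by Lemma~\ref{lem:basic}(ii). Some blocks are empty if $n=1$. The Sherman--Morrison formula gives
\[
G_{\Delta_z}(f(t))=\frac1{t-r}\begin{bmatrix}1&tb(t)\\tc(t)&(t-r)N(t)+rt\,c(t)b(t)\end{bmatrix}.
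\]
Expanding in powers of $f(t)-z$, we read off
\[
P_{\Delta_z}=f'(r)e_1e_1^*,\qquad
S_{\Delta_z}=\begin{bmatrix}x&rb'(r)\\rc'(r)&N\end{bmatrix},\qquad x:=\frac{f''(r)}{2f'(r)} .
\]

\emph{Step 1: the slack.} Put $\xi:=(1-r^2)x-r$, $\hat b:=r\sqrt{1-r^2}\,b'(r)$ and $\hat c:=r\sqrt{1-r^2}\,c'(r)$. Theorem~\ref{thm:bieb} at $\Delta_z$ says that $\left[\begin{smallmatrix}\xi&\hat b\\\hat c&N\end{smallmatrix}\right]$ has norm at most $2$. Its first row and first column give $2-|\xi|\ge\|\hat b\|^2/4$ and $2-|\xi|\ge\|\hat c\|^2/4$.

The point $z$ is also the eigenvalue for $\Delta=\diag(r,W)$, for any $W$ with $\|W\|<1$. By the Woodbury formula, the $(1,1)$ entry of $S_\Delta$ is $x+r^2b'(r)W(I-NW)^{-1}c'(r)$. Theorem~\ref{thm:bieb} at this $\Delta$ gives
\[
|\xi+\hat b\,W(I-NW)^{-1}\hat c|\le2 .
\]
Every $L$ with $\|L\|<1/2$ equals $W(I-NW)^{-1}$ for $W=L(I+NL)^{-1}$, and this $W$ has norm less than one. Hence $2-|\xi|\ge\|\hat b\|\|\hat c\|/2$. For $0\le p'\le p$, the quantity $(p^2+p'^2)/5$ is at most $p^2/4$ if $p'\le p/2$, and at most $pp'/2$ otherwise. The three bounds therefore imply
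\begin{equation}\label{eq:slack}
\|\hat b\|^2+\|\hat c\|^2\le5\,(2-|\xi|).
\end{equation}

\emph{Step 2: the curvature.} Let $t=re^\eta$ with $\eta\in\C$ small, and $M(\eta):=tG(f(t))$. Then $\|M(\eta)\|$ is the largest eigenvalue of ${\mathcal H}(\eta):=\left[\begin{smallmatrix}0&M(\eta)\\M(\eta)^*&0\end{smallmatrix}\right]$. At $\eta=0$ this eigenvalue is $1$. It is simple, with eigenvector $w_0=(e_1,e_1)/\sqrt2$. The vector $w:=({\mathcal H}(\eta)-{\mathcal H}(0))w_0$ has zero first entry in both of its blocks. Such vectors are orthogonal to $w_0$ and form an invariant subspace on which ${\mathcal H}(0)$ has norm $\|rN\|\le r$. Second-order perturbation theory gives
\[
\|M(\eta)\|=1+w^*(I-{\mathcal H}(0))^\dagger w+{\mathcal O}(|\eta|^3)=1+Q(\eta)+{\mathcal O}(|\eta|^3),
\]
where $Q$ is a real quadratic form with
\[
0\le Q(\eta)\le\frac{r^4(\|b'(r)\|^2+\|c'(r)\|^2)}{2(1-r)}\,|\eta|^2 .
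\]
Thus $\log s(f(re^\eta))=\log r+\re\eta-Q(\eta)+{\mathcal O}(|\eta|^3)$, which proves the claim about $\nabla s$.

With $\beta:=2Q(\ii)\ge0$, the level curve is $Z(\theta)=f(re^{\eta(\theta)})$, where $\eta(\theta)=\ii\theta+\beta\theta^2/2+{\mathcal O}(\theta^3)$. Evaluating its curvature $\im(Z''/Z')/|Z'|$ at $\theta=0$ gives $\chi=1+2r\re x-\beta$, that is,
\[
(1-r^2)\chi=1+r^2+2r\re\xi-(1-r^2)\beta .
\]
The upper bounds follow from $\beta\ge0$ and $|\xi|\le2$. If $r\le2/7$, then (\ref{eq:slack}) yields
\[
(1-r^2)\beta\le\frac{r^2(\|\hat b\|^2+\|\hat c\|^2)}{1-r}\le\frac{5r^2}{1-r}(2-|\xi|)\le2r(2-|\xi|),
\]
and so $(1-r^2)\chi\ge1+r^2-4r$.
\end{proof}

\begin{theorem}\label{thm:convex}
Let $\mu$ be simple and $\omega$ admissible. If $\epsilon\le(2-\sqrt3)\,\omega$, then $\K_\epsilon$ is strictly convex. For every $\epsilon<\omega$, it is a closed Jordan domain with real-analytic boundary.
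\end{theorem}
\begin{proof}
By Lemma~\ref{lem:curv}, $s$ has no critical point in $\Omega\setminus\{\mu\}$, so $\partial\K_\rho$ is real-analytic. If $\rho<2-\sqrt3$, then $\rho<2/7$ and $1-4\rho+\rho^2>0$, so the curvature is positive everywhere. Thus $\K_\rho$ is closed, connected and locally convex, and it is convex by the Tietze--Nakajima theorem. By Lemma~\ref{lem:basic}(i), $\K_{2-\sqrt3}$ is the closure of the increasing union of these sets, so it is convex too. A compact real-analytic curve contains no segment, which gives strict convexity.

Finally, the sublevel sets $\K_\rho$ are compact, and $s|_\Omega$ has no critical value in $(0,1)$. They are therefore all diffeomorphic to one another, and hence to a closed disc.
\end{proof}

In Example~\ref{ex:koebe} we have $\chi(k(t))=\re\{(1+4t+t^2)/(1-t^2)\}$, which is negative at $t=-\rho$ as soon as $\rho>2-\sqrt3$.

\section{Convergence of the fixed-point iterations}\label{sec:iter}
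By (\ref{eq:der}), the direction $P_\Delta^*$ is the gradient of $\re\lambda$ at $\Delta$ for the inner product $\re\tr(X^*Y)$. Define
\[
\Phi(\Delta):=\epsilon\,P_\Delta^*/\|P_\Delta\|,\qquad\zeta(z):=\lambda(\Phi(\Delta_z))\quad(z\in\Omega).
\]
The iteration of Guglielmi and Overton \cite{GO11} is $\Delta_{j+1}=\Phi(\Delta_j)$. That of Ahmed and Mengi \cite[Algorithms 1, 2 and 4]{AM25} is $z_{j+1}=\zeta(z_j)$. It first passes to the minimal perturbation for $z_j$, and then applies the steepest ascent direction there with norm $\epsilon$.

Both papers select the rightmost eigenvalue of the perturbed problem, whereas we select the one in $\Omega$. Section~\ref{sec:global} gives a condition under which these choices agree for the iteration of \cite{AM25}. The rates involve
\[
q:=\frac{4\rho+2\rho^2}{1-\rho^2},\qquad\text{and}\qquad q<1\iff\rho<\rho_*=\frac{\sqrt7-2}{3}.
\]
As $\rho_*<2-\sqrt3$, the set $\K_\epsilon$ has a unique rightmost point when $\rho<\rho_*$.

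For $z\in\Omega$, let $r=s(z)$ and $\theta=\arg f_z'(r)\in[-\pi,\pi]$. If $z\ne\mu$, then $\theta$ is the angle of the outer normal of $\K_r$ at $z$, by Lemma~\ref{lem:curv}. If $z=\mu$, then $\theta=0$. In both cases
\begin{equation}\label{eq:zeta}
\Phi(\Delta_z)=\epsilon e^{-\ii\theta}H_z,\qquad\zeta(z)=f_z(\epsilon e^{-\ii\theta}),\qquad|f_z'(r)|=\|P_{\Delta_z}\| .
\end{equation}

\subsection{Linearization at a rightmost point}
The quantity $\chi$ is the curvature multiplied by $s/|\nabla s|$, so it does not depend on the normalization of $\omega$.

\begin{lemma}\label{lem:jac}
Let $\rho<1$, and let $z_*$ be a rightmost point of $\K_\epsilon$. Then $z_*$ is a fixed point of $\zeta$, and the real Jacobian of $\zeta$ there has eigenvalues $0$ and $1-\chi(z_*)$. Also, $\Delta_{z_*}$ is a fixed point of $\Phi$, and the real Jacobian of $\Phi$ there has a real eigenvalue at most $1-\chi(z_*)$.
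\end{lemma}
\begin{proof}
At $z_*$ we have $r=\rho$ and $\theta=0$, so both points are fixed by (\ref{eq:zeta}). The function $\re\zeta$ attains its maximum over $\Omega$ at $z_*$, so the range of the Jacobian of $\zeta$ is vertical. Let $f=f_{z_*}$, and let $z=z_*+\ii h+{\mathcal O}(h^2)$ move along $\partial\K_\rho$. Then $\theta=\chi(z_*)h/(\rho f'(\rho))+{\mathcal O}(h^2)$, and
\[
\zeta(z)-z=f_z(\rho e^{-\ii\theta})-f_z(\rho)=-\ii\chi(z_*)h+{\mathcal O}(h^2).
\]
This gives the eigenvalues for $\zeta$.

The Jacobian of $\Phi$ maps into the tangent space of the Frobenius sphere at $\Delta_{z_*}$. On that space it is $\rho/f'(\rho)$ times the compression of the Hessian of $\re\lambda$, and so it is symmetric. Its Rayleigh quotient at $\ii H_{z_*}$ is $-\re(\rho f''(\rho)/f'(\rho))$, which is at most $1-\chi(z_*)$ by Lemma~\ref{lem:curv}.
\end{proof}

\subsection{Convergence from every starting point}
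Lemmas~\ref{lem:curv} and~\ref{lem:jac} show that the rightmost point is locally attracting for $\zeta$ when $\rho<\rho_*$. To obtain convergence from every start in the same range, we use the following inequality, proved in Appendix~\ref{app:ascent}.

\begin{lemma}\label{lem:ascent}
Let $f$ be univalent on $\D$, and let $|t_0|\le|t_1|=\rho<\rho_*$. Then
\[
\re\Big\{\overline{t_1}\,\frac{f(t_1)-f(t_0)}{f'(t_0)}\Big\}\;\ge\;(1-q)\Big(\frac{1-\rho}{1+\rho}\Big)^4\re\{\overline{t_1}(t_1-t_0)\}.
\]
\end{lemma}

\begin{theorem}\label{thm:AM}
Let $\mu$ be simple, $\omega$ admissible and $\rho=\epsilon/\omega<\rho_*$. Let $z_*$ be the rightmost point of $\K_\epsilon$. For every $z_0\in\K_\epsilon$, the iterates $z_{j+1}=\zeta(z_j)$ satisfy
\[
0\le\re(z_*-z_{j+1})\le\Big[1-(1-q)^2\Big(\frac{1-\rho}{1+\rho}\Big)^8\Big]\re(z_*-z_j),\qquad j\ge0 .
\]
Moreover, $z_j\to z_*$ and $\limsup_j|z_j-z_*|^{1/j}\le q$.
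\end{theorem}
\begin{proof}
Fix $z\in\K_\rho$, with $r,\theta$ as in (\ref{eq:zeta}). We compare both the gain of one step and the remaining error with $\rho-r\cos\theta$. By (\ref{eq:dist}), $\kappa_-\le\|P_\Delta\|\le\kappa_+$ for $\|\Delta\|\le\rho$, where $\kappa_\pm:=\kappa k'(\pm\rho)$. Put $a:=\kappa_-/\kappa_+=((1-\rho)/(1+\rho))^4$.

Apply Lemma~\ref{lem:ascent} to $f_z$ with $t_0=r$ and $t_1=\rho e^{-\ii\theta}$. Since $\overline{t_1}/f_z'(r)=\rho/|f_z'(r)|$, it gives
\begin{equation}\label{eq:gain}
\re\zeta(z)-\re z\ge(1-q)\,a\,\kappa_-\,(\rho-r\cos\theta).
\end{equation}

Scaling an optimal perturbation by $r/\rho$ shows that $\R(\rho;\mu)-\R(r;\mu)\le\kappa_+(\rho-r)$, where $\R(0;\mu):=\re\mu$. If $r>0$, then $\chi\ge1-q$ on the convex curve $\partial\K_r$ by Lemma~\ref{lem:curv}. Its radius of curvature is therefore at most $r\kappa_+/(1-q)$. Parametrizing the curve by the angle of its normal, we get
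\[
\R(r;\mu)-\re z\le\frac{r\kappa_+}{1-q}\int_0^{|\theta|}\sin\vartheta\,d\vartheta=\frac{r\kappa_+}{1-q}(1-\cos\theta).
\]
Adding the two estimates yields
\begin{equation}\label{eq:gap}
\re(z_*-z)\le\frac{\kappa_+}{1-q}(\rho-r\cos\theta).
\end{equation}
By (\ref{eq:gain}) and (\ref{eq:gap}), each step removes at least the fraction $(1-q)^2a^2$ of the error. The iterates stay in the compact set $\K_\rho$, on which $z_*$ is the only maximizer of the real part, so $z_j\to z_*$. The asymptotic rate is at most the spectral radius $|1-\chi(z_*)|$ of the Jacobian, which is at most $q$ by Lemma~\ref{lem:curv}.
\end{proof}

\begin{theorem}\label{thm:GO}
Under the hypotheses of Theorem~\ref{thm:AM}, the map $\Phi$ is a contraction of $\{\|\Delta\|\le\epsilon\}$ in the Frobenius norm, with constant $q$. For every $\Delta_0$ in this ball, the iterates $\Delta_{j+1}=\Phi(\Delta_j)$ satisfy
\[
|\lambda(\Delta_j)-z_*|\le\kappa\,\frac{1+\rho}{(1-\rho)^3}\;q^j\,\|\Delta_0-\Delta_{z_*}\|_F .
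\]
\end{theorem}
\begin{proof}
We have $\|P_\Delta\|=\|P_\Delta\|_F$, and the derivative of $X\mapsto X/\|X\|_F$ is an orthogonal projection divided by $\|X\|_F$. By (\ref{eq:der}) and Theorem~\ref{thm:bieb}, the derivative of $\Phi$ thus has norm at most $2\rho\|S_\Delta\|\le q$ on the ball, which is convex. The fixed point is $\Delta_{z_*}$ by Lemma~\ref{lem:jac}, and (\ref{eq:dist}) bounds the derivative of $\lambda$.
\end{proof}

\begin{example}\label{ex:diverge}
For $\rho_*<\rho<1$, both iterations can fail from the standard start $z_0=\mu$, $\Delta_0=0$. Rotate Example~\ref{ex:koebe} so that $\lambda(\Delta)=e^{\ii\alpha}k(\Delta)$. Both iterations then produce the perturbations $\rho e^{\ii\theta_j}$, where
\[
\theta_1=-\alpha,\qquad\theta_{j+1}=-\alpha-\arg k'(\rho e^{\ii\theta_j}).
\]
For small $\alpha$ the rightmost point is unique, and corresponds to a fixed point $\theta_*(\alpha)$ that is analytic in $\alpha$. Its multiplier is near $-q<-1$, so an orbit can converge to it only by hitting it. The analytic function $\theta_j(\alpha)-\theta_*(\alpha)$ has derivative $(-q)^j/(1+q)\neq0$ at $\alpha=0$. Hence, for all but countably many small $\alpha$, the iterates do not converge to the rightmost point.
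\end{example}

\section{The pseudospectral abscissa of a matrix}\label{sec:matrix}
In this section $T(z)=zI-A$, $E=I$ and $n\ge2$, and we do not normalize $\omega$.

\subsection{Estimation of the coalescence level}
Near $\mu$ the resolvent has the expansion
\begin{equation}\label{eq:laurent}
(zI-A)^{-1}=\frac{P}{z-\mu}+\sum_{j\ge1}S^j(\mu-z)^{j-1}.
\end{equation}
In analogy with Smale's $\gamma$ for Newton's method \cite{Sma86}, put
\[
\gamma_J:=\max_{1\le j\le J}\big(\kappa^{j-1}\|S^j\|\big)^{1/j}.
\]
Products with $S$ and $S^*$ require only the two eigenvectors and one factorization of a bordered form of $A-\mu I$. No other eigenvalue is needed.

\begin{theorem}\label{thm:omega}
For a simple eigenvalue $\mu$ of $A$ and every integer $J\ge1$,
\[
\frac1{4\kappa^{1/J}\gamma_J}\;\le\;\omega(\mu)\;\le\;\frac{2+2\sqrt2}{\gamma_J}.
\]
If $J\ge\log_2\kappa$, the two bounds differ by a factor less than $39$.
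\end{theorem}
\begin{proof}
Let $\gamma:=\kappa^{1/J}\gamma_J$, and recall that $\kappa\ge1$. Writing $j=aJ+b$ with $1\le b\le J$, submultiplicativity gives $\kappa^{j-1}\|S^j\|\le\kappa^a\gamma_J^j\le\gamma^j$ for all $j$. So (\ref{eq:laurent}) converges for $0<|z-\mu|<\kappa/\gamma$, and this region contains no eigenvalue. On the circle $|z-\mu|=\kappa/(2\gamma)$, the resolvent has norm at most $2\gamma+\gamma\sum_{j\geq 1}2^{1-j}=4\gamma$. Hence $1/(4\gamma)$ is admissible.

Conversely, let $\omega$ be admissible. Theorem~\ref{thm:bieb} at $\Delta=0$ gives $\|S\|\le2/\omega$. By (\ref{eq:discs}), $\Omega$ contains the disc $|z-\mu|<\kappa\omega/4$, and $s(z)\ge\omega k^{-1}(|z-\mu|/(\kappa\omega))$ there. Apply Cauchy's estimate to (\ref{eq:laurent}) on circles with radii tending to $\kappa\omega/4$. Since $k^{-1}(1/4)=3-2\sqrt2$, we obtain for $j\ge2$
\[
\kappa^{j-1}\|S^j\|\le(3+2\sqrt2)\,4^{j-1}\omega^{-j}\le(2+2\sqrt2)^j\omega^{-j}.\qedhere
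\]
\end{proof}

\begin{example}\label{ex:two}
For $A=\left[\begin{smallmatrix}0&M\\0&-1\end{smallmatrix}\right]$ with $M>0$ and $\mu=0$, we have $S=I-P$ and $\gamma_J=\kappa=\sqrt{1+M^2}$ for all $J$. Thus $\omega(\mu)\ge1/(4\kappa)$, whereas $1/(\kappa\|S\|)=\kappa^{-2}$.
\end{example}

\subsection{Sharpness of the constants}
Example~\ref{ex:koebe} is a nonlinear problem. The next result shows that the radii and thresholds are no better for matrices. It is proved in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
Let $0<\rho<1$ and $\eta>0$. There are a real matrix $A$ with simple eigenvalue $\mu=0$ and an admissible $\omega$ such that, for $\epsilon=\rho\omega$, all globally rightmost points of $\Lambda_\epsilon(A)$ lie in $\K_\epsilon$ and the following hold.
\begin{enumerate}
\item[(i)] $\alpha_\epsilon(A)\ge(1-\eta)\kappa\epsilon/(1-\rho)^2$, and $\K_\epsilon$ does not contain the disc about $0$ of radius $(1+\eta)\kappa\epsilon/(1+\rho)^2$.
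\item[(ii)] If $\rho>2-\sqrt3$, then $\K_\epsilon$ is not convex.
\item[(iii)] If $\rho>\rho_*$ and $z_*$ is a globally rightmost point, then the Jacobians of $\zeta$ at $z_*$ and of $\Phi$ at $\Delta_{z_*}$ each have an eigenvalue less than $-1$.
\end{enumerate}
\end{theorem}

\section{Initializations for global solutions}\label{sec:global}
We return to general $T$ and $E$. Suppose that $\Lambda_\epsilon$ is nonempty and compact, and that the eigenvalues $\mu_1,\dots,\mu_m$ of $T$ are simple. Let $\kappa_i$ be their condition numbers, and suppose that each has an admissible $\omega_i>\epsilon$. Put $\rho_i:=\epsilon/\omega_i$ and
\[
L_i:=\re\mu_i+\frac{\kappa_i\epsilon}{(1+\rho_i)^2},\qquad U_i:=\re\mu_i+\frac{\kappa_i\epsilon}{(1-\rho_i)^2}.
\]
Call $\mu_i$ a \emph{candidate} if $U_i\ge\max_lL_l$. An eigenvalue maximizing $\re\mu_i+\kappa_i\epsilon$, which is the first-order initialization of \cite{AM25}, is always a candidate.

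\begin{theorem}\label{thm:global}
Under these assumptions, the abscissa $\alpha_\epsilon:=\max_{z\in\Lambda_\epsilon}\re z$ satisfies $\max_iL_i\le\alpha_\epsilon\le\max_iU_i$. Suppose also that $\rho_i<\rho_*$ for every candidate.
\begin{enumerate}
\item[(i)] The iteration $\zeta$ converges from each candidate, and a limit with the largest real part is a globally rightmost point of $\Lambda_\epsilon$.
\item[(ii)] If there is only one candidate, then the iteration of \cite{AM25} started there, with the rightmost eigenvalue selected at every step, converges to the globally rightmost point at the rate in Theorem~\ref{thm:AM}.
\end{enumerate}
\end{theorem}
\begin{proof}
The components of the $\mu_i$ are open and closed in $\Lambda_\epsilon$. The rest of $\Lambda_\epsilon$ is therefore compact, and has a relatively compact neighborhood in which $G$ is holomorphic and on whose boundary $\|G\|<1/\epsilon$. By the maximum principle, this rest is empty. The bounds on $\alpha_\epsilon$ now follow from (\ref{eq:discs}), which also shows that every globally rightmost point lies in the component of a candidate. Theorem~\ref{thm:AM} gives (i).

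For (ii), let $\mu_i$ be the candidate. Then $L_i=\max_lL_l$, and all other components lie in $\re z<L_i$. The first iterate of $\zeta$ is $z_1=\mu_i+\kappa_i\omega_iF(\rho_i)$ for a normalized univalent $F$. By (\ref{eq:grunsky}),
\[
F(\rho_i)=\frac{\rho_i\,e^w}{1-\rho_i^2}\qquad\text{with}\qquad|w|\le\ell:=\log\frac{1+\rho_i}{1-\rho_i}<1 .
\]
The exponential maps this disc onto a convex set symmetric about the real axis, so $\re e^w\ge e^{-\ell}$. Hence $\re z_1\ge L_i$. By Theorem~\ref{thm:AM}, $\re z_j\ge L_i$ for all $j\ge1$. The eigenvalue selected by $\zeta$ is thus the rightmost one at every step.
\end{proof}

\section{Concluding remarks}
For a simple eigenvalue, the ratio of $\epsilon$ to the coalescence level controls the error of the first-order formula, the convexity of the component, and the convergence of two rank-one iterations. The thresholds $2-\sqrt3$ and $(\sqrt7-2)/3$ are sharp. For matrices, the hypotheses can be verified through Theorem~\ref{thm:omega} at the loss of an absolute factor.

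Our results say nothing about a component after it has merged with another. The criterion of Section~\ref{sec:global} also requires information on all eigenvalues, as does the initialization in \cite{AM25}. Finally, for rank-one $H$, de Branges' theorem \cite{dB85} removes the factor $e$ from Corollary~\ref{cor:series}. We do not know whether it can be removed for every rank.

\appendix
\section{Proof of Lemma \ref{lem:ascent}}\label{app:ascent}
\begin{proof}
Both sides are harmonic in $t_0$, so we may assume $|t_0|=\rho$ and $t_0\ne t_1$. Rotating the variable, and replacing $f(t)$ by $\overline{f(\bar t)}$ if necessary, we may assume $t_1=\rho$ and $t_0=\rho e^{\ii\varphi}$ with $0<\varphi\le\pi$. Then $\re\{\overline{t_1}(t_1-t_0)\}=2\rho^2\sin^2(\varphi/2)$. The function
\[
F(\tau):=\frac{f\big((\tau+t_0)/(1+\overline{t_0}\tau)\big)-f(t_0)}{(1-\rho^2)f'(t_0)}
\]
is univalent and normalized. The left side of the claimed inequality equals $\rho(1-\rho^2)\re F(\tau)$ at
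\[
\tau=\frac{t_1-t_0}{1-\overline{t_0}t_1}=\frac{2\rho\sin(\varphi/2)\,e^{\ii(\varphi-\pi)/2}}{1-\rho^2e^{-\ii\varphi}} .
\]

We first bound the argument of $F(\tau)$. Differentiating in $\varphi$ shows that $|\arg(1-\rho^2e^{-\ii\varphi})|\le\rho^2\varphi/(1-\rho^2)$. By (\ref{eq:grunsky}), $|\arg(F(\tau)/\tau)|\le\log\frac{1+|\tau|}{1-|\tau|}$. This last quantity is the distance from $t_0$ to $t_1$ in the metric $2|dt|/(1-|t|^2)$, so it is at most the length $2\rho\varphi/(1-\rho^2)$ of the circular arc between them. The two bounds add up to $q\varphi/2$. Therefore $\re F(\tau)=|F(\tau)|\sin\psi$ with
\[
(1-q)\frac\varphi2\le\psi\le(1+q)\frac\varphi2\le\pi-(1-q)\frac\varphi2 .
\]
By concavity of the sine, $\sin\psi\ge(1-q)\sin(\varphi/2)$.

For the modulus, note that $2\rho\sin(\varphi/2)/(1+\rho^2)\le|\tau|\le2\rho/(1+\rho^2)$. Hence (\ref{eq:koebe}) gives $|F(\tau)|\ge2\rho(1+\rho^2)\sin(\varphi/2)/(1+\rho)^4$. Altogether,
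\[
\rho(1-\rho^2)\re F(\tau)\ge(1-q)\,\frac{1-\rho^4}{(1+\rho)^4}\;2\rho^2\sin^2(\varphi/2),
\]
and $1-\rho^4\ge(1-\rho)^4$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
\begin{proof}
Let ${\mathcal U}:=\C\setminus(-\infty,-1/4]$ and $\phi=k^{-1}:{\mathcal U}\to\D$. We construct resolvents that approximate $1/\phi$ after scaling.

\emph{Rational approximation.} Define real rational functions by $g_1(z):=2+1/z$ and $g_{m+1}:=g_1-1/g_m$. With $t=\phi(z)$ we have $g_1=t+1/t$, and by induction
\[
g_m(z)=\frac1t+\frac{t^{2m-1}(1-t^2)}{1-t^{2m}} .
\]
Thus $g_m$ is finite at infinity, and its only pole in ${\mathcal U}$ is a simple pole at $0$. Also, $g_m-1/\phi\to0$ locally uniformly in ${\mathcal U}$. If $\re z\ge0$, then $t=(u-1)/(u+1)$ with $u=\sqrt{1+4z}$ and $|\arg u|\le\pi/4$. This gives $|1-t^2|\le\sqrt2\,(1-|t|^2)$, and hence $|g_m-1/\phi|\le\sqrt2/m$ on the closed right half-plane.

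\emph{Realization.} Take a real minimal realization $c^T(zI-B)^{-1}b=m\,g_m(z)/(z+m)$, and set
\[
A_m:=\begin{bmatrix}-m&Mc^T&0\\0&B&Mb\\0&0&-m\end{bmatrix},\qquad\delta_m:=\frac{m^2}{M^2}.
\]
The only eigenvalue of $A_m$ in ${\mathcal U}$ is $0$, and it is simple. For fixed $m$, as $M\to\infty$,
\[
\delta_m(zI-A_m)^{-1}=\Big(\frac m{z+m}\Big)^3g_m(z)\,e_1e_n^T+{\mathcal O}(1/M),
\]
uniformly on compact subsets of ${\mathcal U}\setminus\{0\}$ and on $\{\re z\ge0,\ |z|\ge1/m\}$. Choosing $M=M_m$ large enough, we obtain as $m\to\infty$:
\begin{enumerate}
\item[(a)] $z\,[\,\delta_m(zI-A_m)^{-1}-\phi(z)^{-1}e_1e_n^T\,]\to0$ in norm, locally uniformly in ${\mathcal U}$ (near $0$ by the maximum principle);
\item[(b)] $\delta_m\|(zI-A_m)^{-1}\|\le1/|\phi(z)|+o(1)$ uniformly on $\{\re z\ge0,\ |z|\ge1/m\}$.
\end{enumerate}

\emph{Passage to the limit.} Let $s_m$ and $\kappa_m$ belong to $A_m$. By (a), $\kappa_m\delta_m\to1$ and $s_m/\delta_m\to|\phi|$ locally uniformly in ${\mathcal U}$. Away from $0$, the first and second derivatives converge too. This follows from Cauchy's estimates and the perturbation formulas for a simple largest singular value, whose bounds involve only norms and the singular value gap.

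For fixed $b<b'<1$ and large $m$, we have $s_m>b\delta_m$ on the closed curve $|\phi|=b'$, so $b\delta_m$ is admissible. We can therefore choose admissible $\omega_m\le\delta_m$ with $\omega_m/\delta_m\to1$. Put $\epsilon_m:=\rho\omega_m$, so that $\kappa_m\epsilon_m\to\rho$.

Fix $b\in(\rho,1)$. For large $m$, the set $\{|\phi|\le b\}$ lies in $\Omega$ and contains $\K_{\epsilon_m}$. By (b), $\Lambda_{\epsilon_m}(A_m)$ has no point in the closed right half-plane outside this set. Hence all globally rightmost points lie in $\K_{\epsilon_m}$.

The curves $\partial\K_{\epsilon_m}$ converge to $k(\{|t|=\rho\})$, and along them $\chi$ converges to $\re\{(1+4t+t^2)/(1-t^2)\}$. The limit curve has the unique rightmost point $k(\rho)$ and passes through $k(-\rho)$, which gives (i) for large $m$. At $k(-\rho)$ the limit of $\chi$ is negative if $\rho>2-\sqrt3$, which gives (ii). At $k(\rho)$ the limit is $1+q$, which exceeds $2$ if $\rho>\rho_*$. Lemma~\ref{lem:jac} then gives (iii).
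\end{proof}

\end{document}
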